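# THE OPTIMAL MISMATCH FACTOR IN DEEP SPECTRUM CARTOGRAPHY WITH GAUSSIAN QUANTIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectrum cartography (SC) estimates a spatio-spectral radio map from a small number of sensors. Under a Lipschitz generative prior and Gaussian-dithered quantization, the existing guarantee bounds the mean squared error (MSE) by a term of order $N^{-1/2}$ plus a multiple of the distance from the map to the model. This work finds the best possible dependence on that distance. For bounded maps, $N$ uniformly sampled sensors, $R$ emitters, $K$ frequency bins and latent dimension $D$, we construct an estimator with MSE at most
$$\Lambda^2\nu^2+\tilde O\Big(\nu\sqrt{R(K+D)/(NK)}+RD/N\Big).$$
Here $\nu$ is the root-mean-square mismatch, and $\Lambda>1$ is determined by the quantizer and the signal range. No estimator improves $\Lambda$ uniformly over generators and grid sizes. With at least three quantization levels, $K\le D$, small $\nu$, enough sensors and large grids, both remainder terms are also optimal for a worst-case generator. For $Q$ levels with thresholds in a fixed interval, $\Lambda^2-1=Q^{-Q}e^{O(Q)}$, whereas the corresponding factor of maximum likelihood can remain large. The estimator is not computationally efficient.

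***Index Terms***— Radio maps, spectrum cartography, deep generative model, quantized data, model mismatch, minimax estimation.

## 1. INTRODUCTION

Spectrum cartography (SC) reconstructs received power over space and frequency from measurements taken at a few locations. The problem is underdetermined, so recovery depends on a prior. Guarantees are available for block-term tensor models [3], learned generators [4], untrained networks [5] and diffusion models [6].

Timilsina, Shrestha and Fu [1, 2] extended the generative approach to sensors that report only a few bits per frequency. They proved that a maximum likelihood estimator (MLE) recovers the map approximately, even when the generator is imperfect. This case matters because a generator trained on simulations will not reproduce a real environment exactly. Their bound, however, decays slowly in the number of sensors, and it does not reveal how much of the mismatch penalty is necessary.

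In this work, we determine the necessary penalty. In the worst case over generators and grid sizes, quantization multiplies the squared mismatch by a constant $\Lambda^2$, for which we give a variational formula. We attain this constant with a remainder of order $\log N/N$ for an exact model, and we prove lower bounds for the constant and the remainder. We also show that $\Lambda$ tends to one doubly exponentially in the number of bits when the thresholds stay in a fixed interval. The MLE does not share this property.

## 2. PROBLEM STATEMENT AND BACKGROUND

The unknown map is a tensor $X^\natural\in[0,\alpha]^{I\times J\times K}$. Sensor locations $u_1,\dots,u_N$ are drawn uniformly from $[I]\times[J]$ with replacement. Sensor $t$ reports
$$Y_{tk}=q\quad\text{if}\quad b_{q-1}<h(X^\natural(u_t,k))+V_{tk}\le b_q,\qquad k\in[K].$$
Here $h(x)=\log(x+a)$ with $a>0$, the thresholds satisfy $-\infty=b_0<\dots<b_Q=\infty$ with $Q\ge2$, and the $V_{tk}$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. This is the setting of [1], with the bound on $X^\natural$ and the independence of the dither across sensors made explicit.

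The generator $g:\mathbb R^D\to\mathbb R^{I\times J}$ is $P$-Lipschitz. The model set, assumed nonempty, is
$$\mathcal X=\Big\{X=\sum_{r=1}^R g(z_r)\circ c_r:\ \|X\|_\infty\le\alpha,\ \|z_r\|_2\le\zeta,\ \|g(z_r)\|_F\le\beta,\ \|c_r\|_2\le\kappa\Big\}.$$
We write
$$\|X\|=\frac{\|X\|_F}{\sqrt{IJK}},\qquad \nu=\min_{X\in\mathcal X}\|X-X^\natural\|.$$
Since $0\in\mathcal X$, we have $\nu\le\alpha$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and the quantizer $(a,\sigma,b_1,\dots,b_{Q-1})$.

### 2.1. Provable SC Using Quantized Measurements

In this notation, Theorem 1 of [1] states that, with probability $1-\delta$, the MLE $X^*$ satisfies
$$\|X^*-X^\natural\|^2\le\frac{C_1\sqrt R\,\tau+C_2\sqrt{8\log(1/\delta)}}{K\sqrt N}+C_3\sqrt{IJK}\,\nu,\tag{1}$$
where $\tau$ is of order $\sqrt{K+D}$ up to logarithms. The journal version [2] also covers tensor priors. The bounds for untrained networks in [5] measure mismatch in the entrywise maximum norm, and those in [6] concern posterior sampling. To our knowledge, none of these works identifies an optimal mismatch constant.

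### 2.2. Estimation Under Model Mismatch

Rates of order $1/N$ are known for quantized matrix completion [7, 8], so that exponent is not new in itself. In ordinary regression with squared loss, aggregation achieves mismatch factor one [9]. Optimal factors larger than one have been found in density estimation [10], value function estimation [11] and proper $L_1$ regression [12]. Those results motivate our question but do not apply to quantized observations.

Our proofs borrow several ideas. The constant $\Lambda$ is built from a modulus in the spirit of Donoho and Liu [13]. The upper bound uses information accounting [14], minimax duality for high-probability guarantees [15], and averaging of sequential predictions [16]. The lower bound uses moment-matching priors [17], Shannon's random coding, and the embedding of a code in a Lipschitz generator [18].

## 3. PROPOSED APPROACH

### 3.1. The Mismatch Factor of Gaussian Quantization

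Let $F(x)=(F_1(x),\dots,F_Q(x))$ be the output law for input $x$. With $\Phi$ the standard Gaussian distribution function,
$$F_q(x)=\Phi\Big(\frac{b_q-h(x)}\sigma\Big)-\Phi\Big(\frac{b_{q-1}-h(x)}\sigma\Big).$$
For a probability measure $\mu$ on $[0,\alpha]$, let $F\mu=\int F\,d\mu$. Let $m(\mu)$ and $s(\mu)$ be its mean and standard deviation. Define
$$\lambda=\sup_{\mu\ne\mu',\ F\mu=F\mu'}\frac{|m(\mu)-m(\mu')|}{s(\mu)+s(\mu')},\qquad \Lambda=\sqrt{1+\lambda^2}.\tag{2}$$
Unmodeled fluctuations of the map act as a mixing distribution $\mu$. Thus $\lambda$ measures how far these fluctuations can move the local mean without changing the law of the feedback.

**Lemma 1.** *We have $0<\lambda<\infty$, and the supremum in (2) is attained. If $Q\ge3$, both measures of an extremal pair have positive variance. Moreover, there is a constant $B$ such that, for all $\mu,\mu'$,*
$$|m(\mu)-m(\mu')|\le\lambda\big(s(\mu)+s(\mu')\big)+B\,\mathrm{TV}(F\mu,F\mu').\tag{3}$$

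For a law $p$ on $[Q]$, let $T(p)$ be $\inf_\mu\{m(\mu)+\lambda s(\mu)+B\,\mathrm{TV}(F\mu,p)\}$, clipped to $[0,\alpha]$. This is a McShane-type extension. By (3) and the triangle inequality,
$$|T(p)-m(\mu)|\le\lambda s(\mu)+B\,\mathrm{TV}(F\mu,p)\qquad\text{for all }\mu,p.\tag{4}$$

### 3.2. Estimator Design

Define
$$L=\log\Big(2N+\frac{4NR\kappa(\beta+P\zeta)}{\alpha\sqrt{IJ}}\Big).$$
Rescaling $X^\natural$, $a$ and $\kappa$, and shifting the thresholds, leaves $\lambda$ and $L$ unchanged. We therefore take $\alpha=1$ in this subsection and in Sections 4.1–4.4.

First discretize the model. Cover the admissible latent vectors by a maximal separated subset at spacing $\sqrt{IJ}/(2NRP\kappa)$. By the volume bound, it has at most $e^{DL}$ points. Round each entry of $c_r$ toward zero to a multiple of $\sqrt{IJ}/(2NR\beta)$, which leaves at most $e^L$ values. Each of these two operations changes a model tensor by at most $1/(2N)$ in $\|\cdot\|$. Finally, clip all entries to $[0,1]$. The resulting set $\mathcal N$ has three properties:

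- Some $X^\circ\in\mathcal N$ satisfies $\|X^\circ-X^\natural\|\le\nu+1/N$.
- $|\mathcal N|\le e^{R(K+D)L}$.
- For each $k$, the slab $X^\circ(:,:,k)$ takes at most $e^{H_1}$ values over $\mathcal N$, where $H_1=R(D+1)L$.

Let $\Theta$ be the set of triples $\theta=(X,X^\circ,\varepsilon)$ with $X\in[0,1]^{I\times J\times K}$, $X^\circ\in\mathcal N$ and $\varepsilon\in\{1,2^{-1},\dots,2^{-N}\}$. Put $\gamma=\min\{1/(4\Lambda^2),1/(2B^2)\}$ and $C_0=6+4/\lambda^2$. For a tensor $A$, define
$$\Psi_\theta(A)=\gamma\varepsilon N\Big[(1-\tfrac\varepsilon2)\|A-X\|^2-(1+2\varepsilon)\Lambda^2\|X^\circ-X\|^2-\frac{C_0H_1}N\Big].$$

The observation $\mathcal O=(u_t,Y_t)_{t\le N}$ takes finitely many values. Rules $\hat X$ that map observations to $[0,1]^{I\times J\times K}$ therefore form a compact convex set. Our estimator is any solution of the convex problem
$$\min_{\hat X}\ \sup_{\theta\in\Theta}\ \log\mathbb E_X\exp\Psi_\theta\big(\hat X(\mathcal O)\big),\tag{5}$$
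where $\mathbb E_X$ denotes expectation when the true map is $X$. A solution exists by lower semicontinuity. It uses neither $\nu$ nor $\delta$, and its output need not lie in $\mathcal X$. Problem (5) has exponential size, so the results below are statistical rather than algorithmic.

### 3.3. Performance Characterization

**Theorem 1.** *In the setting of Section 2, for every $\delta\in(0,1)$, the estimator (5) satisfies, with probability at least $1-\delta$,*
$$\|\hat X-X^\natural\|^2\le\Lambda^2\nu^2+C\nu\sqrt{\frac{R(K+D)L}{NK}+\frac{\log(1/\delta)}N}+C\,\frac{RDL+\log(1/\delta)}N.\tag{6}$$
*The same bound, without the terms in $\delta$, holds in expectation.*

*Proof Sketch:* Duality turns (5) into a Bayesian prediction problem. There we predict each entry by applying (4) to the predictive law of its quantized value. The error beyond $\Lambda^2\nu^2$ splits into two information terms. One is shared among all $NK$ symbols, and the other involves only one frequency slab. Section 4.2 gives the full proof. ∎

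Relative to (1), the rate at $\nu=0$ improves from $N^{-1/2}$ to $L/N$, and the sensor requirement depends on $K$ only through $L$. The mismatch term becomes quadratic and loses the factor $\sqrt{IJK}$. The next result shows that its coefficient is optimal.

**Theorem 2.** *Let $\Lambda_0=\Lambda$ if $Q\ge3$, and let $\Lambda_0\in(1,\Lambda)$ be arbitrary if $Q=2$. There is $c>0$, depending also on $\Lambda_0$, with the following property. Suppose that $N\ge2$, $RD\log N\le cN$ and $0\le\nu_0\le c$. For all sufficiently large $IJ$, there is a generator with*
$$P=2\sqrt{IJ},\qquad\beta=\sqrt{IJ},\qquad\kappa=\alpha\sqrt K,\qquad\zeta=N^5\sqrt D$$
*for which every estimator $\tilde X$ obeys*
$$\sup_{X^\natural:\ \nu\le\nu_0}\mathbb E\|\tilde X-X^\natural\|^2\ge\Lambda_0^2\nu_0^2+c\,\nu_0\sqrt{\frac{RD\log N}{NK}}+c\,\frac{RD\log N}N.\tag{7}$$

For this generator, $L=O(\log(NK))$. Hence, for every $Q\ge2$, no constant smaller than $\Lambda^2$ can appear in (6), whatever the estimator. If also $Q\ge3$ and $K\le D$, the two theorems identify the minimax MSE for this generator as
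$$\Lambda^2\nu_0^2+\Theta\Big(\nu_0\sqrt{\frac{RD\log N}{NK}}+\frac{RD\log N}N\Big).$$
The experiments in [1] use $K=64$ and $D=256$. For $K\gg D$, we do not know the optimal middle term.

Theorem 2 also shows that the prefactor $1/K$ in (1) cannot hold as printed. At $\nu_0=0$, our construction depends on $K$ only through $\kappa$. Its error stays bounded away from zero as $K\to\infty$, while the right side of (1) vanishes.

The last two results describe the size of $\Lambda$ and compare it with the MLE.

**Proposition 1.** *Suppose that all finite thresholds lie in $[-b,b]$. There are $c,C,Q_0>0$, depending only on $(a,\alpha,\sigma,b)$, such that*
$$(c/Q)^Q\le\Lambda^2-1\le(C/Q)^Q\qquad\text{for all }Q\ge Q_0.$$

**Proposition 2.** *Suppose that a threshold $b_q$ lies in $(h(0),h(\alpha))$. There are a grid, a model with $R=K=1$, and a map with $\nu>0$ for which the MLE satisfies, almost surely,*
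$$\liminf_{N\to\infty}\|X^*-X^\natural\|^2\ge\tfrac17(\alpha+a)^2e^{-2b_q}\,\nu^2.$$

For example, if such a threshold is at most $\log(2a)$, the factor of the MLE is at least $(1+\alpha/a)^2/28$, however many bits are used. The optimal factor instead tends to one under the condition of Proposition 1.

## 4. PROOFS

### 4.1. Proof of Lemma 1

Abbreviate $m=m(\mu)$, $m'=m(\mu')$, and similarly $s,s'$. Let $d=\mathrm{TV}(F\mu,F\mu')$ and $G_q(x)=\Phi((h(x)-b_q)/\sigma)$. Set
$$\mathcal V=\operatorname{span}\{F_1,\dots,F_Q\}=\operatorname{span}\{1,G_1,\dots,G_{Q-1}\}.$$

*Positivity.* Elements of $\mathcal V$ extend to bounded real-analytic functions on $(-a,\infty)$. Hence the identity function has uniform distance $d_0>0$ from $\mathcal V$ on $[0,1]$. By Hahn–Banach, some signed measure of norm one annihilates $\mathcal V$ and integrates $x$ to $d_0$. Since $1\in\mathcal V$, this measure has the form $(\mu-\mu')/2$. As $s+s'\le1$, we obtain
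$$\lambda\ge2d_0>0.\tag{8}$$

*Attainment.* The function $G_1$ is smooth, with $\min G_1'>0$. Taylor expansion at $m$ and $m'$ gives
$$|m-m'|\le C_*(d+s^2+s'^2)\tag{9}$$
for a constant $C_*$. The ratio in (2) is therefore at most $C_*(s+s')$. Thus $\lambda$ is finite, and $s+s'$ stays bounded away from zero along a maximizing sequence. Weak compactness yields an extremal pair.

*Inequality (3) for $Q=2$.* Assume $\int G_1d\mu\le\int G_1d\mu'$. Push $\mu$ forward by $x\mapsto\min\{x+t,1\}$, choosing $t\in[0,1]$ so that the two output laws coincide. This does not increase $s$, and it moves $m$ by at most $d/\min G_1'$. Applying (2) to the new pair proves (3).

*Inequality (3) for $Q\ge3$.* The ratio $G_2'/G_1'$ is strictly increasing, so $G_2$ is a strictly convex function of $G_1$. By Jensen's inequality, $F\mu=F\delta_x$ forces $\mu=\delta_x$. This proves the claim about positive variances. Together with compactness, it also gives $s_*,d_*>0$ such that
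$$s+s'\ge\lambda/C_*\ \text{ and }\ d\le d_*\quad\Longrightarrow\quad\min\{s,s'\}\ge s_*.$$
If $s+s'\le\lambda/C_*$, then (3) follows from (9). If $d>d_*$, it holds with $B=1/d_*$. If $d=0$, it follows from (2).

In the remaining case, $d>0$ and $s,s'\ge s_*$. The set of all differences $F\pi-F\pi'$ is convex and symmetric, so it contains a TV-ball of some radius $w>0$ in its linear span. Choose probability measures with
$$F\pi-F\pi'=-(w/d)(F\mu-F\mu').$$
Mix $\pi$ into $\mu$ and $\pi'$ into $\mu'$, each with weight $t=d/(d+w)$. The mixtures have equal output laws. Each mean moves by at most $t$. Each variance increases by at most $t$, so each standard deviation increases by at most $t/(2s_*)$. Now (2) gives
$$|m-m'|\le\lambda(s+s')+(2+\lambda/s_*)\,d/w.\qquad∎$$

### 4.2. Proof of Theorem 1

We first bound the error of predicting one entry. In the application, $Z$ consists of the sensor's reports at earlier frequencies. The predictor cannot use $Z$, so it averages over it.

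**Lemma 2.** *Let $(W,x,Z,Y)$ be finitely valued, with $x\in[0,1]$ and $Y\in[Q]$. Write $\mathcal L$ for laws, and put*
$$U=T(\mathcal L(Y|Z)),\qquad\hat x=\mathbb EU,\qquad d=\mathrm{TV}\big(F\mathcal L(x|W,Z),\mathcal L(Y|Z)\big).$$
*For each value $w$ of $W$ and each $\varepsilon\in(0,1]$,*
$$\mathbb E[(\hat x-x)^2|w]\le(1+\varepsilon)\Lambda^2\operatorname{Var}(x|w)+\frac{2B^2}\varepsilon\mathbb E[d^2|w]+C_0\,\mathrm{KL}\big(\mathcal L(Z|w)\,\|\,\mathcal L(Z)\big).$$

*Proof.* All moments below are conditional on $W=w$. Let $M$ and $S$ be the mean and standard deviation of $x$ given $(w,Z)$, and let $e=M-U$. Then $\operatorname{Var}x=\mathbb ES^2+\operatorname{Var}M$, and (4) gives $|e|\le\lambda S+Bd$.

Let $p=\mathcal L(Z|w)$, $\bar p=\mathcal L(Z)$ and $\eta^2=\sum_z(\sqrt{\bar p(z)}-\sqrt{p(z)})^2$. Recall that $\eta^2\le\mathrm{KL}(p\|\bar p)$. Put
$$\xi=\hat x-\mathbb EU=\sum_z(U(z)-\mathbb EU)(\bar p(z)-p(z)).$$
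Since $\bar p-p=2\sqrt p(\sqrt{\bar p}-\sqrt p)+(\sqrt{\bar p}-\sqrt p)^2$, Cauchy–Schwarz gives
$$|\xi|\le2\eta\operatorname{sd}(U)+\eta^2\le2\eta\big(\operatorname{sd}(M)+\operatorname{sd}(e)\big)+\eta^2.$$
We have $\hat x-\mathbb Ex=\xi-\mathbb Ee$, and both $|\hat x-\mathbb Ex|$ and $|\mathbb Ee|$ are at most one. Therefore
$$\begin{aligned}(\hat x-\mathbb Ex)^2&\le(\mathbb Ee)^2+2|\xi|\\&\le(\mathbb Ee)^2+\operatorname{Var}e+\lambda^2\operatorname{Var}M+C_0\eta^2\\&\le(1+\varepsilon)\lambda^2\mathbb ES^2+\frac{2B^2}\varepsilon\mathbb Ed^2+\lambda^2\operatorname{Var}M+C_0\eta^2.\end{aligned}$$
Adding $\operatorname{Var}x$ completes the proof. ∎

Set $H=R(K+D)L+L$, so that $(X^\circ,\varepsilon)$ takes at most $e^H$ values. We show that the value of (5) is at most
$$H/K+2\gamma C_0.\tag{10}$$

**Step 1: Duality.** By compactness of the set of rules, it suffices to prove (10) with $\Theta$ replaced by an arbitrary finite subset. For a joint law $\rho$ of $(\theta,\mathcal O)$, define
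$$\mathcal K(\rho)=\mathbb E_\rho\,\mathrm{KL}\big(\mathcal L_\rho(\mathcal O|\theta)\,\|\,\mathbb P_X\big).$$
This function is convex in $\rho$. It is also continuous, because $\mathbb P_X$ has full support. The Gibbs variational formula gives
$$\max_\theta\log\mathbb E_Xe^{\Psi_\theta(\hat X)}=\max_\rho\big\{\mathbb E_\rho\Psi_\theta(\hat X)-\mathcal K(\rho)\big\}.$$
The expression in braces is continuous, convex in $\hat X$ and concave in $\rho$, and both domains are compact and convex. By the minimax theorem [19], it suffices to find, for each $\rho$, a rule with
$$\mathbb E_\rho\Psi_\theta(\hat X)\le\mathcal K(\rho)+H/K+2\gamma C_0.\tag{11}$$

Fix $\rho$. In Steps 2–4, all laws and expectations refer to $\rho$. Write $\mathcal F_t=(u_{t'},Y_{t'})_{t'<t}$, $\mathcal G_t=(\mathcal F_t,u_t)$ and $Z_{tk}=(Y_{t1},\dots,Y_{t,k-1})$. The chain rule gives $\mathcal K=\mathcal K_1+\mathcal K_2$, where
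$$\mathcal K_1=\sum_t\mathbb E\,\mathrm{KL}\big(\mathcal L(u_t|\theta,\mathcal F_t)\,\|\,\mathrm{Unif}\big),$$
$$\mathcal K_2=\sum_{t,k}\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_{tk}|\theta,\mathcal G_t,Z_{tk})\,\|\,F(X(u_t,k))\big).$$

**Step 2: Sequential prediction.** Conditionally on $\mathcal G_t$, apply Lemma 2 with
$$W=W_k:=(\varepsilon,X^\circ(:,:,k)),\qquad x=X(u_t,k),\qquad Z=Z_{tk},\qquad Y=Y_{tk}.$$
Denote the resulting prediction by $\hat X_t(u_t,k)$. This defines a tensor $\hat X_t$ that depends only on $\mathcal F_t$, with entries set to zero at locations of conditional probability zero. Let $d_{tk}$ and $J_{tk}$ be the distance and the KL term in the lemma. Define
$$\ell_t(u)=\frac1K\sum_k(\hat X_t(u,k)-X(u,k))^2,\qquad\ell^\circ(u)=\frac1K\sum_k(X^\circ(u,k)-X(u,k))^2,$$
and $f_t=\ell_t-(1+\varepsilon)\Lambda^2\ell^\circ$.

The value $X^\circ(u_t,k)$ is determined by $(W_k,\mathcal G_t)$. The conditional variance in Lemma 2 is therefore at most the conditional mean of $(X^\circ(u_t,k)-x)^2$. Multiplying the lemma by $\varepsilon$, which is part of $W_k$, and averaging gives
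$$\sum_t\mathbb E[\varepsilon f_t(u_t)]\le\frac1K\sum_{t,k}\Big(2B^2\,\mathbb Ed_{tk}^2+C_0\,\mathbb E[\varepsilon J_{tk}]\Big).\tag{12}$$

**Step 3: The two information terms.** Let $p_{tk}=\mathcal L(Y_{tk}|W_k,\mathcal G_t,Z_{tk})$. The triangle inequality and Pinsker's inequality give
$$d_{tk}^2\le\mathrm{KL}\big(p_{tk}\,\|\,F\mathcal L(x|W_k,\mathcal G_t,Z_{tk})\big)+\mathrm{KL}\big(p_{tk}\,\|\,\mathcal L(Y_{tk}|\mathcal G_t,Z_{tk})\big).$$
By joint convexity of KL, the expectations of the first terms sum to at most $\mathcal K_2$. The second term has expectation
$$I(W_k;Y_{tk}|\mathcal G_t,Z_{tk})\le I(X^\circ,\varepsilon;Y_{tk}|\mathcal G_t,Z_{tk}).$$
By the chain rule, these sum to at most $I(X^\circ,\varepsilon;\mathcal O)\le H$. Hence
$$\sum_{t,k}\mathbb Ed_{tk}^2\le\mathcal K_2+H.\tag{13}$$

Now fix $k$, and let $\rho_w$ be the probability that $W_k=w$. Data processing and the chain rule give
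$$\sum_t\mathbb E[J_{tk}|W_k=w]\le\mathrm{KL}\big(\mathcal L(\mathcal O|w)\,\|\,\mathcal L(\mathcal O)\big)\le\log(1/\rho_w).$$
Also, $\rho_w\log(1/\rho_w)\le\rho_wH_1+e^{-H_1}$. At most $e^{H_1}$ labels $w$ share a value of $\varepsilon$, and the possible values of $\varepsilon$ sum to at most two. Consequently,
$$\sum_t\mathbb E[\varepsilon J_{tk}]\le H_1\mathbb E\varepsilon+2.\tag{14}$$

**Step 4: From sampled locations to the whole grid.** We have $|f_t|\le2\Lambda^2$ and $\gamma\le1/(4\Lambda^2)$. It follows that
$$|\gamma\varepsilon f_t|\le\tfrac12,\qquad\gamma\varepsilon f_t^2\le\tfrac\varepsilon2\ell_t+\varepsilon\Lambda^2\ell^\circ.$$
Let $\operatorname{av}$ denote the uniform average over locations. The Gibbs inequality, with $e^{-y}\le1-y+y^2$ for $|y|\le1$, yields
$$\gamma\varepsilon\operatorname{av}(f_t-\gamma\varepsilon f_t^2)\le\gamma\varepsilon\,\mathbb E[f_t(u_t)|\theta,\mathcal F_t]+\mathrm{KL}\big(\mathcal L(u_t|\theta,\mathcal F_t)\,\|\,\mathrm{Unif}\big).$$
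The left side is at least
$$\gamma\varepsilon\Big[(1-\tfrac\varepsilon2)\|\hat X_t-X\|^2-(1+2\varepsilon)\Lambda^2\|X^\circ-X\|^2\Big].$$
Take $\hat X=N^{-1}\sum_t\hat X_t$, sum over $t$, and use convexity together with (12)–(14). Since $2\gamma B^2\le1$, we obtain
$$\mathbb E\Psi_\theta(\hat X)\le\mathcal K_1+\frac{\mathcal K_2+H}K+2\gamma C_0.$$
This proves (11), and hence (10).

**Step 5: The error bound.** Let $\hat X$ solve (5), and set
$$\Delta=\frac{R(K+D)L}{NK}+\frac{\log(1/\delta)}N.$$
Take $X=X^\natural$, and take $X^\circ\in\mathcal N$ within $\nu+1/N$ of it. Let $\varepsilon$ be the largest grid value not exceeding $\min\{1,\sqrt\Delta/\nu\}$, with $\varepsilon=1$ if $\nu=0$. Such a value exists because $\Delta\ge(\log2)/N$ and $\nu\le1$.

Apply Markov's inequality to (10), and use $(1+2\varepsilon)/(1-\varepsilon/2)\le1+5\varepsilon$. With probability at least $1-\delta$,
$$\|\hat X-X^\natural\|^2\le(1+5\varepsilon)\Lambda^2(\nu+1/N)^2+C\Big(\frac{H_1}N+\frac\Delta\varepsilon\Big).$$
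Our choice gives $\varepsilon\nu^2\le\nu\sqrt\Delta$ and $\Delta/\varepsilon\le2(\Delta+\nu\sqrt\Delta)$. Since $(K+D)/K\le2D$, inequality (6) follows. The estimator does not depend on $\delta$, so integrating the tail gives the bound in expectation. ∎

### 4.3. Proof of Theorem 2

**Two nearly indistinguishable inputs.** Take an extremal pair $\mu_0,\mu_1$ in (2), with means $m_0,m_1$ and standard deviations $s_0\le s_1$. For $p\in(0,1)$, set
$$v=(1-p)s_0^2+ps_1^2,\qquad v'=p(1-p)(m_0-m_1)^2.$$
If $s_0>0$, the choice $p=s_0/(s_0+s_1)$ gives $v'/v=\lambda^2$. If $s_0=0$, which requires $Q=2$, then $v'/v=(1-p)\lambda^2$. In either case we can fix $p$ so that $v'/v\ge\lambda_0^2:=\Lambda_0^2-1$.

Let $\vartheta=RD\log N/N$. For a small constant $c_1\le1/2$, put $\eta=c_1\sqrt{\vartheta/K}/\nu_0$ if $\nu_0^2\ge\vartheta$, and $\eta=0$ otherwise. In both cases $K\eta^2\le1/4$. Define
$$\tilde\mu_i=(1-\eta)\mu_i+\eta\,\delta_{m_i}.$$
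This measure has mean $m_i$ and variance $(1-\eta)s_i^2$. The two output laws differ by at most $\eta$ in each coordinate, and every $F_q$ is bounded below on $[0,1]$. Their $\chi^2$-divergence, in either order, is thus at most $C\eta^2$.

**The generator.** Put
$$A=\frac{(1-1/N)\nu_0^2}{(1-\eta)v},\qquad n=\lceil D\log_2N\rceil,\qquad M=N^{2D}.$$
For small $c$, we have $A\le1/2$ and $Rn\le N/2$. We can therefore assign to each emitter $r$ a region $U_r$ of $\lfloor AIJ/R\rfloor$ locations and $n$ cells of $\lfloor IJ/N\rfloor$ locations each, all disjoint.

For each $r$, draw $M$ codewords $\omega_{rj}\in\{0,1\}^{U_r}$ with independent Bernoulli($p$) entries. Given $r$, an index $j$ and $n$ bits, form a matrix that equals $m_{\omega_{rj}(u)}$ on $U_r$, equals the corresponding bit on each cell of emitter $r$, and is zero elsewhere. There are $RM2^n\le N^{5D}$ such matrices $S_i$. Assign them distinct integer points $z_i\in[N^5]^D$, and set
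$$g(z)=\sum_i(1-2\|z-z_i\|_2)_+\,S_i.$$
The summands are supported on balls with disjoint interiors. Hence $g$ has entries in $[0,1]$, is $2\sqrt{IJ}$-Lipschitz, and satisfies $g(z_i)=S_i$.

**The prior.** For each emitter, choose an index $j_r$ and the cell bits uniformly and independently. Using all-one spectra gives a tensor $X^\circ\in\mathcal X$. For $u\in U_r$, draw the entries $X^\natural(u,k)$ independently from $\tilde\mu_{\omega_{rj_r}(u)}$. Elsewhere, let $X^\natural=X^\circ$.

Below, $o(1)$ refers to $IJ\to\infty$, and probabilities include the random codebook. By the law of large numbers,
$$\|X^\natural-X^\circ\|^2\to A(1-\eta)v=(1-1/N)\nu_0^2\quad\text{in probability}.$$
Thus $\Pr(\nu>\nu_0)=o(1)$. When $\nu_0=0$, this probability is exactly zero. The event $E$ that the sensor locations are distinct has probability $1-o(1)$.

**The posterior remains diffuse.** Condition on the codebook and on distinct sensor locations, of which $N_r$ lie in $U_r$. Let $p_j$ be the likelihood of the reports from $U_r$ when $j_r=j$. The posterior weights are $\pi_j=p_j/\sum_ip_i$. The arithmetic–harmonic mean inequality gives $\pi_j\le M^{-2}\sum_ip_j/p_i$. Each $p_j$ is a product law on $KN_r$ symbols, so
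$$\mathbb E_{p_j}\pi_j\le M^{-2}\sum_i\big(1+\chi^2(p_j\|p_i)\big)\le M^{-1}(1+C\eta^2)^{KN_r}.$$
The count $N_r$ is binomial with success probability at most $A/R$. Using $K\eta^2\le1/4$ and $NAK\eta^2/R\le(2c_1^2/v)D\log N$, we get, for small enough $c_1$,
$$\mathbb E\Big[\mathbf 1_E\sum_j\pi_j^2\Big]=\mathbb E[\mathbf 1_E\,\pi_{j_r}]\le M^{-1}\exp(C'NAK\eta^2/R)\le1/N.\tag{15}$$

**The Bayes risk.** At an unsampled location $u\in U_r$, the bits $\omega_{rj}(u)$ are independent of the weights $\pi_j$. The expected posterior variance of $\omega_{rj_r}(u)$ is therefore $p(1-p)(1-\mathbb E\sum_j\pi_j^2)$. Given this bit, $X^\natural(u,k)$ is independent of the data. By (15), the regions contribute at least
$$A\big[(1-\eta)v+(1-1/N)v'\big]-o(1)\ge(1-2/N)\,\nu_0^2\,(\Lambda_0^2+\lambda_0^2\eta)-o(1)$$
to the Bayes risk.

Each cell is missed by all sensors with probability at least $(1-1/N)^N\ge1/4$. Its bit then has posterior variance $1/4$. The cells thus contribute at least $Rn/(16N)-o(1)$. For small $c$, the loss caused by the factor $1-2/N$ above is at most $Rn/(64N)$.

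Consequently, for large $IJ$, the Bayes risk minus $\Pr(\nu>\nu_0)$ is at least
$$\Lambda_0^2\nu_0^2+\lambda_0^2\eta\nu_0^2+\vartheta/32.$$
This holds on average over codebooks, and hence for some fixed codebook. Clipping an estimator to $[0,1]$ can only reduce its loss and makes that loss at most one. The displayed quantity therefore bounds the supremum in (7) from below. If $\nu_0^2\ge\vartheta$, substitute the value of $\eta$. Otherwise, use $\nu_0\sqrt{\vartheta/K}\le\vartheta$. ∎

### 4.4. Proof of Proposition 1

Constants in this proof depend only on $(a,\alpha,\sigma,b)$. Use the coordinate $y=h(x)/\sigma\in[y_0,y_1]$. Let $n=Q-1$, $\tau_q=b_q/\sigma$, $b'=b/\sigma$ and $\varphi=\Phi'$. The operator $\mathcal A=\varphi(y)^{-1}\,d/dy$ maps $\mathcal V$ onto $\operatorname{span}\{e^{\tau_qy}\}_{q\le n}$. Since $x=e^{\sigma y}-a$,
$$\mathcal Ax=\sigma\int_{\mathbb R}e^{\tau y}e^{-(\tau-\sigma)^2/2}\,d\tau.\tag{16}$$

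*Upper bound.* Interpolate $\tau\mapsto e^{\tau y}$ by a polynomial at the nodes $\tau_q$. The error is at most
$$\frac{|y|^n(|\tau|+b')^n\,e^{|y|(|\tau|+b')}}{n!}.$$
Its integral against the Gaussian weight in (16) is at most $C^nn^{n/2}/n!$. The integrated interpolant is a linear combination of the functions $e^{\tau_qy}$. Hence there is $\psi\in\mathcal V$ such that $x-\psi(x)$ is Lipschitz in $x$ with constant $e_n=(C/n)^{n/2}$.

If $F\mu=F\mu'$, then $\psi$ has the same integral under both measures. Therefore $|m-m'|\le e_n(s+s'+|m-m'|)$. For large $n$, this gives $\lambda\le2e_n$.

*Lower bound.* By (8), it suffices to bound $d_0$ from below. Adding a node can only decrease $d_0$, so we may assume that $n$ is even. The operator $\mathcal B=\prod_q(d/dy-\tau_q)\,\mathcal A$ annihilates $\mathcal V$. The function $\mathcal Bx$ is the integral (16) with the extra factor $\prod_q(\tau-\tau_q)$.

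This factor is nonnegative outside $[-b',b']$ and has magnitude at most $(2b')^n$ inside. On $[b'+\sqrt n,\ b'+\sqrt n+1]$, it is at least $n^{n/2}$, and the remaining integrand is at least $c^n$. Thus $\mathcal Bx\ge(cn)^{n/2}$ throughout $[y_0,y_1]$ for large $n$.

Let $\chi(y)=((y-y_0)(y_1-y))^{n+1}$. Then $\int\chi\ge c^n$, and Cauchy's estimate gives $|\chi^{(j)}|\le C^nj!$. The formal adjoint of $\mathcal B$ therefore satisfies $|\mathcal B^*\chi|\le(Cn)^n$. Integration by parts produces no boundary terms, so for every $\psi\in\mathcal V$,
$$c^n(cn)^{n/2}\le\int\chi\,\mathcal B(x-\psi)\,dy\le(y_1-y_0)(Cn)^n\|x-\psi\|_\infty.$$
Hence $d_0\ge(c/n)^{n/2}$. Squaring the two bounds on $\lambda$ and adjusting the constants proves the proposition. ∎

### 4.5. Proof of Proposition 2

Let $x_0=e^{b_q}-a$ and $x_1\in(x_0,\alpha)$. Let $\mathcal I_i$ be the Fisher information of $F$ at $x_i$. Comparing with the unquantized Gaussian observation, and with the single bit $\mathbf 1\{Y>q\}$, gives
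$$\mathcal I_1\le\frac1{\sigma^2(x_1+a)^2},\qquad\mathcal I_0\ge\frac2{\pi\sigma^2(x_0+a)^2}.$$

Let $g$ be the constant generator whose output $S$ equals $x_i$ on a fraction $w_i$ of the grid, where $w_0+w_1=1$. With $\kappa=\alpha/x_1$, the MLE searches over $tS$ for $t\in[0,\alpha/x_1]$. Let $X^\natural$ equal $(1+\eta)x_0$ on the first part and $x_1$ on the second, for a small $\eta>0$. Then $0<\nu^2\le w_0x_0^2\eta^2$.

The normalized negative log-likelihood converges uniformly, almost surely, to a constant plus
$$w_0\,\mathrm{KL}\big(F((1+\eta)x_0)\,\|\,F(tx_0)\big)+w_1\,\mathrm{KL}\big(F(x_1)\,\|\,F(tx_1)\big).$$
At $\eta=0$, its unique minimizer is the interior point $t=1$, and the second derivative there is positive. By compactness and the implicit function theorem, the minimizer remains unique for small $\eta$ and equals
$$t=1+\frac\eta{1+\varrho}+o(\eta),\qquad\varrho=\frac{w_1x_1^2\,\mathcal I_1}{w_0x_0^2\,\mathcal I_0}.$$
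The limiting MSE is at least $w_1x_1^2(t-1)^2$. Its ratio to $\nu^2$ is therefore at least
$$\frac{\mathcal I_0}{\mathcal I_1}\cdot\frac\varrho{(1+\varrho)^2}-o(1)\qquad\text{as }\eta\to0.$$
Choose $x_1$ close to $\alpha$, rational weights with $\varrho$ close to one, and $\eta$ small. This lower bound then comes arbitrarily close to, or exceeds, $(\alpha+a)^2e^{-2b_q}/(2\pi)$. Since $2\pi<7$, the claim follows. ∎

## 5. CONCLUSION

For bounded radio maps observed through a Gaussian quantizer, we identified the optimal worst-case factor multiplying the squared mismatch of a Lipschitz generative prior. One estimator attains it with a fast remainder and without knowing the mismatch. Under the conditions of Theorem 2, the remainder is also optimal when $Q\ge3$ and $K\le D$. The optimal middle term for $K\gg D$, and an efficient algorithm that attains $\Lambda$, remain open.
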